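# Separation in Clustered Federated Learning: The Optimal Noise Threshold for Correct Bi-Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Federated Learning (CFL) splits $m$ clients, whose data come from $k$ unknown distributions, by comparing their gradients at a stationary point. The Separation Theorem of Sattler, Müller and Samek guarantees a correct split when the relative gradient noise is below a threshold of order $1/k$. We give a parameter-free, polynomial-time rule that reads the same cosine similarity matrix and retains this guarantee up to a constant. If the noise is independent across clients and concentrated with effective dimension $d$, the new rule is correct with high probability up to relative noise of order
$$\min\left\{\frac1k\sqrt{\frac d{\log m}},\ \frac1{\sqrt k}\left(\frac{(m-k)\,d}{\log m}\right)^{1/4}\right\},$$
which can be much larger than one. For $m\ge 2k$ we prove that no rule can improve this threshold by more than an absolute constant. The original rule can fail at noise of order $1/k$ even as $d\to\infty$. Our guarantee requires no convexity, no minimum distance between clusters, and no balance of cluster sizes or gradient norms.

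## I. Introduction

In Federated Learning [2], $m$ clients train one model without pooling their data. Suppose that client $i$ samples from $\varphi_{I(i)}$, one of $k$ distributions with risks $R_1,\dots,R_k$, and has empirical risk $r_i$. The assignment $I$ is unknown, and each cluster $G_l=I^{-1}(l)$ is non-empty. Since one model may not fit all $k$ distributions, CFL [1] trains to a stationary point $\theta^*$, splits the clients in two and recurses. Write
$$g_i=\nabla r_i(\theta^*),\qquad v_l=\nabla R_l(\theta^*)\neq0,\qquad \alpha_{ij}=\frac{\langle g_i,g_j\rangle}{\|g_i\|\|g_j\|}.$$
As in the proofs of [1], stationarity means $\sum_l a_lv_l=0$, where $a_l>0$ is the weight of cluster $l$. CFL chooses the split
$$\operatorname*{arg\,min}_{c_1\dot\cup c_2=\{1,\dots,m\}}\ \max_{i\in c_1,\,j\in c_2}\alpha_{ij}.\tag{1}$$
Its analysis rests on the following condition.

**Assumption 1 ("Bounded Noise").** *For some $\gamma<1$, every client satisfies $\|g_i-v_{I(i)}\|\le\gamma\|v_{I(i)}\|$.*

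The Separation Theorem [1, Theorem 1] implies that (1) keeps every cluster intact if
$$\gamma<\sin\frac{\pi}{4(k-1)}.\tag{2}$$
It assumes nothing about the distances between the $v_l$, because stationarity itself forces a gap somewhere. However, (2) asks every client to estimate its entire gradient accurately, which is demanding for a large model. Simulations with random gradients in [1, Fig. 3] suggest that much more noise can be tolerated. To capture this, we use the fact that sampling noise is independent across clients and spread over many directions.

**Assumption 2 ("Concentrated Noise").** *The errors $\xi_i=g_i-v_{I(i)}$ are independent, centered, and identically distributed within each cluster. There are $\gamma,d>0$ such that, for $i\in G_l$, the quantity $\nu_l=(\mathbb E\|\xi_i\|^2)^{1/2}$ is at most $\gamma\|v_l\|$, and $\xi_i$ satisfies a log-Sobolev inequality with constant $\nu_l^2/d$.*

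A log-Sobolev inequality with constant $\sigma^2$ states that $\operatorname{Ent}(F^2)\le2\sigma^2\,\mathbb E\|\nabla F\|^2$ for all smooth $F$. Two cases illustrate the assumption.

*Gaussian Noise:* The laws $\mathcal N(0,\Sigma_l)$ qualify with $d=\min_l\operatorname{tr}\Sigma_l/\|\Sigma_l\|$. The covariances may be unknown, anisotropic and different for each cluster.

*Mini-Batches:* If single-sample gradients satisfy the assumption with parameters $(\gamma_0,d)$, then averages of $n_0$ independent samples satisfy it with $(\gamma_0/\sqrt{n_0},d)$.

Section II introduces the new rule, states its separation theorem and gives the matching lower bound. Section III places the rule inside CFL. Section IV compares it with earlier work, and Section V discusses its implementation. The two theorems are proved in the Supplement.

## II. Distance Profile based Clustering

**Definition 1** ([1]). A bi-partitioning of the clients into non-empty sets $c_1,c_2$ is *correct* if every cluster $G_l$ lies inside one of the two sets.

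Every bi-partitioning is correct when $m=k$, so we assume $m>k\ge2$. We begin with two simple examples. They show that passing the order $1/k$ requires both information beyond Assumption 1 and a rule other than (1).

**Proposition 1.** *Let $m=2k$.*

*(a) Under Assumption 1 with $\gamma=\sin\frac{\pi}{2k}$, no rule is correct on all stationary instances.*

*(b) Fix $k\ge5$ and $\gamma>\tan\frac{2\pi}k$. There are stationary instances satisfying Assumption 2 on which (1) fails with probability tending to one as $d\to\infty$.*

*Proof.* (a) Let the $g_i$ be the unit vertices of a regular $2k$-gon. Use either perfect matching of neighboring vertices as the clustering. Put $v_l$ on the bisector of its pair, with norm $1/\cos\frac\pi{2k}$. Both instances satisfy Assumption 1 and $\sum_lv_l=0$. The two matchings together form a cycle, so no bi-partitioning is correct for both.

(b) Let the $v_l\in\mathbb R^d$ be the unit vertices of a regular $k$-gon. Give the clients of $G_1=\{1,2\}$ noise $\mathcal N(0,\gamma^2\mathrm{Id}/d)$, and give the others no noise. Put $\zeta=(1+\gamma^2)^{-1/2}$, so that $\zeta<\cos\frac{2\pi}k$. For $i=1,2$ let $b_i=\max_{j>2}\alpha_{ij}$. In probability, $\alpha_{12}\to\zeta^2$ and $b_i\to\zeta\cos\frac{2\pi}k$. Also $b_1\ne b_2$ almost surely. Hence, with probability tending to one,
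$$\alpha_{12}<\min(b_1,b_2)<\max(b_1,b_2)<\cos\tfrac{2\pi}k.$$
A correct split either isolates $G_1$ or separates two neighboring noise-free clusters. Its value in (1) is therefore at least $\max(b_1,b_2)$. Isolating one client of $G_1$ achieves the smaller value $\min(b_1,b_2)$. ∎

Our rule first removes the bulk of the spectrum of $\alpha$. It then compares two clients through their distances to all *other* clients.

**Definition 2 (Profile Dissimilarity).** Let $A=\alpha^{1/2}$ be the positive semidefinite square root, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and put $\lambda_a=0$ for $a>m$. For every power of two $r<2m$, define
$$\tau_r=\max(1,\lambda_{r+1}),\qquad B_r=(A-\tau_r\mathrm{Id})_+,$$
where $(\cdot)_+$ sets negative eigenvalues to zero. Let $\rho^r_{it}$ be the Euclidean distance between rows $i$ and $t$ of $B_r$, and let $h_i=\sum_j\alpha_{ij}/(\lambda_1\sqrt m)$. Then
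$$\beta_{ij}=\max\Big\{|h_i-h_j|,\ \max_r\max_{t\notin\{i,j\}}|\rho^r_{it}-\rho^r_{jt}|\Big\}.$$

The counterparts of the two quantities bounded in [1] are
$$\beta^{max}_{intra}=\max_{I(i)=I(j)}\beta_{ij},\qquad \beta^{min}_{cross}=\max_{c_1\dot\cup c_2=\{1,\dots,m\}}\ \min_{i\in c_1,\,j\in c_2}\beta_{ij}.\tag{3}$$
We also allow inexact stationarity. Put $N_l=\|v_l\|$ under Assumption 1 and $N_l=(\|v_l\|^2+\nu_l^2)^{1/2}$ under Assumption 2. The residual
$$\varepsilon=\frac{\|\sum_la_lv_l\|}{\sum_la_lN_l}$$
vanishes at a stationary point.

**Theorem 1 (Profile Separation Theorem).** *There is an absolute constant $C$ with the following property. Under Assumption 1 let $d_*=1$. Under Assumption 2 let $d_*=d/\log(m/\delta)$, where $\delta\in(0,1)$. Define*
$$\zeta=\frac1{\sqrt{1+\gamma^2}},\qquad \eta=\frac{C\gamma\zeta}{\sqrt{d_*}},\qquad \Lambda=\min\{\zeta,\ \zeta^2\sqrt{m-k}\}.$$
*If $\eta\le1$, then*
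$$\beta^{max}_{intra}\le\eta,\qquad \beta^{min}_{cross}\ge\frac1k\Big(\frac{\Lambda}{200}-\varepsilon\Big)-2\eta.\tag{4}$$
*This holds always under Assumption 1, and with probability at least $1-\delta$ under Assumption 2.*

The proof is given in the Supplement. The theorem yields the following splitting rule.

**Corollary 1.** *There is an absolute constant $\kappa>0$ such that, if $\varepsilon\le\Lambda/400$ and*
$$\gamma\le\kappa\,\Gamma,\qquad \Gamma:=\min\left\{\frac{\sqrt{d_*}}k,\ \frac{((m-k)d_*)^{1/4}}{\sqrt k}\right\},\tag{5}$$
*then every bi-partitioning attaining $\beta^{min}_{cross}$ is correct, with the probability stated in Theorem 1.*

*Proof.* Since $\gamma/\zeta\le\gamma+\gamma^2$, a small enough $\kappa$ gives
$$\frac{k\eta}\Lambda=C\max\left\{\frac{k\gamma}{\sqrt{d_*}},\frac{k\gamma/\zeta}{\sqrt{(m-k)d_*}}\right\}\le C(\kappa+\kappa^2)\le\frac1{2400}.$$
In particular $\eta\le1$, and (4) gives $\beta^{min}_{cross}-\beta^{max}_{intra}\ge\Lambda/(800k)>0$. A pair separated by an optimal bi-partitioning thus has $\beta_{ij}>\beta^{max}_{intra}$, so it does not lie in one cluster. ∎

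**Remark 1.** Under Assumption 1 we have $\Gamma=1/k$, which recovers (2) with a smaller constant. Under Assumption 2 the order of the tolerated noise is multiplied by $\min\{\sqrt{d_*},\sqrt k\,((m-k)d_*)^{1/4}\}$. In terms of mini-batches, (2) calls for order $\gamma_0^2k^2$ samples per client, whereas (5) needs only
$$n_0\gtrsim\gamma_0^2\left(\frac{k^2}{d_*}+\frac{k}{\sqrt{(m-k)d_*}}\right).$$

### A. Distinguishing Solvable and Unsolvable Noise Levels

Both terms of (5) are necessary, including their logarithms.

**Theorem 2 (Lower Bound).** *There are absolute constants $C',\delta_0>0$ with the following property. Let $k\ge2$, $m\ge2k$ and $d\ge2$ be integers, let $0<\delta\le\min(\delta_0,m/k^2)$, and put $d_*=d/\log(m/\delta)$. If $\gamma\ge C'\Gamma$, then every rule mapping $(g_1,\dots,g_m)$ to a bi-partitioning fails with probability greater than $\delta$ on some instance satisfying Assumption 2.*

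*The rule may be randomized and may know $k$, $\gamma$ and the cluster sizes. The instance has equally weighted clients, isotropic Gaussian noise and $\varepsilon=0$.*

The choice $\delta=\delta_0/m$ is always admissible. It shows that the threshold in the abstract is optimal, up to absolute constants, simultaneously for all $k\ge2$, $m\ge2k$ and $d\ge2$.

## III. Clustered Federated Learning with Distance Profiles

The following procedure replaces the splitting step (1).

> **Algorithm 1: Profile Bipartition**
>
> **Input:** cosine similarity matrix $\alpha$.
> 1. Diagonalize $\alpha$ and compute $\beta$ according to Definition 2.
> 2. Compute a minimum spanning tree of the clients with edge weights $\beta_{ij}$.
> 3. Delete a heaviest edge and return the two components.

Steps 2 and 3 are single linkage, as in [1, Algorithm 1], and attain $\beta^{min}_{cross}$. The cost is one eigendecomposition and $O(m^3\log m)$ further operations. The algorithm does not use $k$, $\gamma$, $d$ or $\delta$.

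Suppose that CFL applies this step recursively with fresh batches, and that the hypotheses of Corollary 1 hold for each group it splits. A union bound shows that all of the at most $k-1$ splits are correct with probability at least $1-(k-1)\delta$. Deciding when to stop splitting is a separate question, treated in [1].

## IV. Related Work

The closest result is the Separation Theorem of Sattler et al. [1]. From it we take the problem, the relative noise scale and the idea that stationarity forces a gap.

Later analyses of clustered training impose separation as a hypothesis. Ghosh et al. [4] and Harshvardhan et al. [5] study strongly convex losses with separated optima. Werner et al. [6] allow non-convex losses and assume that the gradients of different clusters are separated. Zuziak et al. [7] prove recovery from cosine distances when the relative noise is at most $1/2$ and is small compared with the least cosine distance between clusters.

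Noise larger than the signal is well studied for mixture models. Consider balanced Gaussian clusters with covariance $\sigma^2\mathrm{Id}_d$ and minimum distance $\Delta_{\min}$ between the means. Even et al. [9] show that the threshold for recovering all clusters is
$$\Delta_{\min}^2/\sigma^2\asymp\log m+\sqrt{dk\log m/m}.$$
It is attained in polynomial time with $\max(k,\log m)$ in place of $\log m$ [10]. Sharp constants and anisotropic extensions appear in [8], [11]–[13]. For $k=2$, the order of our threshold agrees with that of Ndaoud [8].

These results recover the whole partition, and they can be stronger than ours when all means are far apart. For $k\ge3$, however, stationarity gives no lower bound on $\Delta_{\min}$. For unit means and $m\ge2k$, Corollary 1 covers *every* stationary configuration once
$$\sigma^{-2}\gtrsim k^2\log m+k\sqrt{d\log m/m}.$$
Even for the regular $k$-gon, where $\Delta_{\min}\asymp1/k$, the general bound of [9] has a second term larger by a factor $k^{3/2}$. Condition (2) requires $\sigma^{-2}\gtrsim k^2d$.

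Several of our ingredients are known. Achlioptas and McSherry [14] combine spectral projection with recursive single linkage. Soft-thresholding of singular values is standard [15]. Comparing points through their distances to other points goes back to Terada [16] and to Sarkar and Ghosh [17], and a related maximum over other points is used in [10, Section 3.4]. Cohen-Steiner and de Vitis [18] analyze kernel matrices of mixtures through concentration alone. Randomizing the means in a lower bound is also standard [8], [9]. Our contribution is the separation-free threshold (5) and its optimality. The key step is Lemma 1, which shows that a population with no large gap has too small a sum of singular values.

## V. Implementation Considerations

### A. Held-Out Data and Weight-Updates

Assumption 2 treats $\theta^*$ as fixed. For a trained $\theta^*$, the clients should evaluate their gradients on held-out batches of equal size. Theorem 1 then applies conditionally on $\theta^*$, and $\varepsilon$ accounts for the remaining population gradient. The proof never uses that $g_i$ is a gradient, so it also covers weight-updates that satisfy either assumption.

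### B. Communication and Masking

Algorithm 1 reads only $\alpha$, so each client still sends a single vector. The output is unchanged when all clients apply the same orthogonal transformation, which is the masking step proposed in [1].

## VI. Conclusion

For concentrated noise and $m\ge2k$, we determined up to absolute constants how much gradient noise permits a correct split at a stationary point. The threshold is attained in polynomial time from cosine similarities alone. The gain over [1] uses Assumption 2, and Proposition 1 shows that a bound on the norm of the noise cannot give such a gain by itself. We have not optimized constants or run experiments. Heavy-tailed noise and the optimal threshold for $k<m<2k$ are not settled here.

## References

[1] F. Sattler, K.-R. Müller, W. Samek, "Clustered federated learning: Model-agnostic distributed multi-task optimization under privacy constraints," arXiv:1910.01991.

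[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[4] A. Ghosh, J. Chung, D. Yin, K. Ramchandran, "An efficient framework for clustered federated learning," arXiv:2006.04088.

[5] Harshvardhan, A. Ghosh, A. Mazumdar, "An improved algorithm for clustered federated learning," arXiv:2210.11538.

[6] M. Werner et al., "Provably personalized and robust federated learning," arXiv:2306.08393.

[7] M. K. Zuziak, R. Pellungrini, S. Rinzivillo, "One-shot clustering for federated learning under clustering-agnostic assumption," arXiv:2509.01587.

[8] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, 2022.

[9] B. Even, C. Giraud, N. Verzelen, "Computation-information gap in high-dimensional clustering," arXiv:2402.18378.

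[10] C. Giraud, N. Verzelen, "Partial recovery bounds for clustering with the relaxed K-means," arXiv:1807.07547.

[11] X. Chen, Y. Yang, "Cutoff for exact recovery of Gaussian mixture models," *IEEE Trans. Inf. Theory*, 2021.

[12] C. Huang, Y. Gu, "Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates," arXiv:2502.02580.

[13] "Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components," arXiv:2612.33677.

[14] D. Achlioptas, F. McSherry, "On spectral learning of mixtures of distributions," COLT, 2005.

[15] J.-F. Cai, E. Candès, Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM J. Optim.*, 2010.

[16] Y. Terada, "Clustering for high-dimension, low-sample size data using distance vectors," arXiv:1312.3386.

[17] S. Sarkar, A. K. Ghosh, "On perfect clustering of high dimension, low sample size data," arXiv:1612.09121.

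[18] D. Cohen-Steiner, A. C. de Vitis, "Spectral properties of radial kernels and clustering in high dimensions," arXiv:1906.10583.

[19] H. Araki, S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, 1981.

[20] K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

## VII. Supplement

### A. Proving the Profile Separation Theorem

For a matrix $M$, we write $\|M\|$ for the operator norm and $s_a(M)$ for the $a$-th largest singular value, taken to be zero beyond the rank. We use the following notation.

- $X$ has rows $x_i=g_i/\|g_i\|$. Thus $\alpha=XX^\top$ and $\lambda_1=\|X\|\ge1$.
- $u_l=v_l/N_l$, so $\zeta\le\|u_l\|\le1$. The probability weights $w_l\propto a_lN_l$ satisfy $\|\sum_lw_lu_l\|=\varepsilon$.
- $n=m-k$ and $m_l=|G_l|$. The number of clusters with $m_l\ge2$ is $q$, and $J$ is their union. Hence $q\le\min(k,n)$ and $|J|=n+q\le2n$.
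- $Z$ is the $q\times m$ matrix with the orthonormal rows $\mathbf 1_{G_l}/\sqrt{m_l}$, for $m_l\ge2$.
- $\Pi$ is the orthogonal projection of $\mathbb R^m$ onto the vectors that are constant on each cluster.
- $r$ is the power of two with $k\le r<2k$, and $B=B_r$, $\tau=\tau_r$, $\rho=\rho^r$. Note that $\|A-B\|\le\tau$.

Call $X$ *$\eta$-regular* if the following four conditions hold:

**(R1)** $\beta^{max}_{intra}\le\eta$.

**(R2)** $\tau\le1+\eta\sqrt m$ and $\|(\mathrm{Id}-\Pi)B\|_F^2\le kn\eta^2$.

**(R3)** $\min_ih_i\le1/(\lambda_1\sqrt m)+\varepsilon+\eta$.

**(R4)** $\|ZX\|_F\ge\sqrt{q+n\zeta^2}-\eta\sqrt n$.

The argument has three parts:

- Lemma 1 shows that regularity forces a gap.
- Lemma 2 verifies regularity under Assumption 1.
- Lemma 3 verifies regularity under Assumption 2.

**Lemma 1.** *If $X$ is $\eta$-regular, then $k(\beta^{min}_{cross}+2\eta)+\varepsilon\ge\Lambda/200$.*

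*Proof.* Put $b=\beta^{min}_{cross}+2\eta$ and $\Delta=kb+\varepsilon$. We repeatedly use $k\eta\le\Delta/2$.

*Step 1: A tree controls the distances between rows.* Suppose that $i\ne t$, $i'\ne t'$, $I(i)=I(i')$ and $I(t)=I(t')$. Then $|\rho_{it}-\rho_{i't'}|\le2\eta$. Indeed, if $i'\neq t$, compare both terms with $\rho_{i't}$ using (R1). If $i'=t$, apply (R1) to the pair $i,t'$ with third client $t$.

For $m_l\ge2$ and any $l'$, let $\bar\rho_{ll'}$ be the minimum of $\rho_{ti}$ over distinct clients $t\in G_l$, $i\in G_{l'}$. All of these distances lie in $[\bar\rho_{ll'},\bar\rho_{ll'}+2\eta]$.

Join two clients if $\beta_{ij}\le\beta^{min}_{cross}$. By (3), every bi-partitioning is crossed by an edge, so this graph is connected. Contract the clusters and choose a spanning tree $T$ on $\{1,\dots,k\}$.

Let a tree edge $l'l''$ come from clients $i\in G_{l'}$ and $j\in G_{l''}$, and let $m_l\ge2$. At most one of $i,j$ lies in $G_l$, so there is a client $t\in G_l\setminus\{i,j\}$. Therefore
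$$\bar\rho_{ll''}\le\rho_{tj}\le\rho_{ti}+\beta^{min}_{cross}\le\bar\rho_{ll'}+b.$$
For $t\in J$ put $\omega_t=\bar\rho_{I(t)I(t)}+2\eta$. Induction along the tree gives
$$\rho_{tj}\le\omega_t+b\operatorname{dist}_T(I(t),I(j))\qquad(t\in J,\ 1\le j\le m).\tag{6}$$
The variance identity within each cluster gives
$$\|(\mathrm{Id}-\Pi)B\|_F^2=\sum_l\frac1{2m_l}\sum_{i,t\in G_l}\rho_{it}^2\ge\frac14\sum_{t\in J}\bar\rho_{I(t)I(t)}^2.$$
Combining this with (R2), we obtain
$$\|\omega\|\le2\eta\sqrt{kn}+2\eta\sqrt{2n}\le2\Delta\sqrt{n/k}.\tag{7}$$
Since $|J|\ge n$, some $t_0\in J$ has $\omega_{t_0}\le2\Delta$. By (6), all rows of $B$ lie within $3\Delta$ of row $t_0$.

*Step 2: Stationarity makes all rows short.* Let $f=\mathbf 1/\sqrt m$ and $Q=\mathrm{Id}-ff^\top$. Step 1 gives $\|QB\|_F\le3\Delta\sqrt m$. Hence $\|QA\|\le\tau+3\Delta\sqrt m\le1+4\Delta\sqrt m$. Since also $\|QA\|\le\lambda_1$,
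$$\|Q\alpha Q\|=\|QA\|^2\le\lambda_1(1+4\Delta\sqrt m).$$
Following a path in $T$ shows that any two entries of $h$ differ by at most $k(\beta^{min}_{cross}+\eta)$. Together with (R3), this gives $\max_ih_i\le1/(\lambda_1\sqrt m)+\Delta$. As $\alpha f=\lambda_1h$ and $\lambda_1\ge1$, we get
$$f^\top\alpha f\le\lambda_1(1+\Delta\sqrt m),\qquad\|Q\alpha f\|\le\lambda_1\Delta\sqrt m.$$
Decomposing $\alpha$ into blocks along $f$ and $f^\perp$ yields
$$\lambda_1^2=\|\alpha\|\le\max\{f^\top\alpha f,\|Q\alpha Q\|\}+\|Q\alpha f\|\le\lambda_1(1+5\Delta\sqrt m).$$
Because $\tau\ge1$, it follows that $\|B\|\le\lambda_1-1\le5\Delta\sqrt m$. The mean row of $B$ thus has norm at most $5\Delta$. Every row is within $6\Delta$ of the mean, so it has norm at most $11\Delta$. Writing $B_J$ for the submatrix of rows in $J$, we conclude that
$$s_1(B_J)\le11\Delta\sqrt{2n}\le16\Delta\sqrt n.\tag{8}$$

*Step 3: The singular values have a small sum.* Fix $1\le j\le k$. Walk around $T$, traversing each edge twice, and cut the walk into at most $j$ nearly equal pieces. Their starting points are at most $j$ vertices such that every vertex is within distance $2k/j$ of one of them.

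Choose one client in each selected cluster. Replace row $t$ of $B_J$ by the row of $B$ belonging to the chosen client nearest to $I(t)$ in $T$. The resulting matrix has rank at most $j$. By (6) and (7), its Frobenius distance from $B_J$ is at most
$$\|\omega\|+\frac{2kb}j\sqrt{2n}\le\Delta\sqrt n\Big(\frac2{\sqrt k}+\frac3j\Big).$$
By the Eckart–Young theorem, this bounds $(\sum_{a>j}s_a(B_J)^2)^{1/2}$, which is at least $\sqrt j\,s_{2j}(B_J)$. Thus
$$s_{2j+1}(B_J)\le s_{2j}(B_J)\le\Delta\sqrt n\Big(\frac2{\sqrt{kj}}+\frac3{j^{3/2}}\Big).$$
Using $\sum_{j\le k}j^{-1/2}\le2\sqrt k$, $\sum_jj^{-3/2}\le3$ and (8), we obtain
$$\sum_{a\le k}s_a(B_J)\le\big(16+2(4+9)\big)\Delta\sqrt n=42\Delta\sqrt n.\tag{9}$$

*Step 4: Comparison with the signal.* The rows of $Z$ are orthonormal and supported in $J$. Weyl's inequality therefore gives
$$s_a(ZA)\le\tau+s_a(ZB)\le1+t_a,\qquad t_a:=\eta\sqrt m+s_a(B_J).$$
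From $q\le\min(k,n)$ we have $q\sqrt m\le q\sqrt n+q\sqrt k\le2k\sqrt n$. Hence (9) implies $\sum_{a\le q}t_a\le43\Delta\sqrt n$, and
$$\|ZX\|_F^2=\|ZA\|_F^2\le q+86\Delta\sqrt n+1849\Delta^2n.$$
On the other hand, (R4) and $2\eta\zeta\le\zeta^2/2+2\eta^2$ give
$$\|ZX\|_F^2\ge q+n\zeta^2-2\eta\sqrt n\,(\sqrt q+\zeta\sqrt n)\ge q+\tfrac12n\zeta^2-\Delta\sqrt n-\Delta^2n.$$
Consequently $\frac12n\zeta^2\le87\Delta\sqrt n+1850\Delta^2n$. If $\Delta<\Lambda/200$, the right side would be less than $(\frac{87}{200}+\frac{1850}{40000})n\zeta^2<\frac12n\zeta^2$, a contradiction. ∎

**Lemma 2.** *Under Assumption 1, $X$ is $4\gamma$-regular.*

*Proof.* Let $U$ have rows $u_{I(i)}$. These are unit vectors, and $\|x_i-u_{I(i)}\|\le2\gamma$. Write $h_i=\langle x_i,y\rangle$, where $y=X^\top\mathbf 1/(\lambda_1\sqrt m)$ has norm at most one.

(R1) For every rank parameter $r'$ we have $B_{r'}^2\preceq\alpha$. Hence $|\rho^{r'}_{it}-\rho^{r'}_{jt}|\le\rho^{r'}_{ij}\le\|x_i-x_j\|$. Also $|h_i-h_j|\le\|x_i-x_j\|$. Within a cluster, this distance is at most $4\gamma$.

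(R2) Since $U$ has rank at most $k$, we have $\lambda_{r+1}\le\|X-U\|\le2\gamma\sqrt m$. Using $B^2\preceq\alpha$ again,
$$\|(\mathrm{Id}-\Pi)B\|_F^2\le\|(\mathrm{Id}-\Pi)X\|_F^2\le4\gamma^2|J|\le8\gamma^2n.$$

(R3) Since $\sum_lw_l\langle u_l,y\rangle\le\varepsilon$, some client has $h_i\le\varepsilon+2\gamma$.

(R4) We have $\|ZU\|_F^2=q+n\ge q+n\zeta^2$ and $\|Z(X-U)\|_F\le2\gamma\sqrt{2n}$. ∎

**Lemma 3.** *Under Assumption 2, if $C$ is large enough and $\eta=C\gamma\zeta/\sqrt{d_*}\le1$, then with probability at least $1-\delta$ all $g_i$ are non-zero and $X$ is $\eta$-regular.*

*Proof.* Put $L=\log(m/\delta)>1$ and $\sigma=\gamma\zeta/\sqrt d$, so that $\eta=C\sigma\sqrt L$. Constants in $O(\cdot)$ are absolute and do not depend on $C$.

*Concentration.* Let $Y$ have rows $y_i=g_i/N_{I(i)}$. Then $\mathbb Ey_i=u_{I(i)}$ and $\mathbb E\|y_i\|^2=1$. Since $\nu_l/N_l\le\gamma\zeta$, every row satisfies a log-Sobolev inequality with constant $\sigma^2$. This inequality passes to products and implies Gaussian concentration and the Poincaré inequality [3, Chapter 5]. Thus every function $F$ of $Y$ that is $K$-Lipschitz in the Frobenius norm satisfies
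$$\mathbb P(|F-\mathbb EF|>K\sigma t)\le2e^{-t^2/2},\qquad\operatorname{Var}F\le K^2\sigma^2.\tag{10}$$
Below we apply (10) to $O(m^3)$ functions with $t=O(\sqrt L)$, and to at most $9^m$ functions with $t=O(\sqrt{mL})$. For suitable implied constants, the total failure probability is at most $\delta$.

*Normalization.* The variance bound gives $\mathbb E\|y_i\|\ge1-\sigma^2$, and hence $\mathbb E(\|y_i\|-1)^2\le2\sigma^2$. Since $\sigma\sqrt L\le1/C$, (10) gives $\|y_i\|\ge1/2$ for all $i$.

On this event $x_i=\phi(y_i)$, where $\phi(y)=y/\max(\|y\|,1/2)$. We may therefore redefine $x_i=\phi(y_i)$ on the whole probability space, and define $\alpha=XX^\top$, $A$ and the matrices $B_{r'}$ accordingly. The map $\phi$ is twice the projection onto a ball, so it is 2-Lipschitz. Thus (10) holds for functions of $X$, with $2\sigma$ in place of $\sigma$.

Moreover $\|\phi(y)-y\|\le|\,\|y\|-1|$. Writing $\mu_l=\mathbb Ex_i$ for $i\in G_l$, we obtain
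$$\mathbb E\|x_i-y_i\|^2\le2\sigma^2,\qquad\|\mu_l-u_l\|\le\sqrt2\,\sigma.\tag{11}$$

*Lipschitz bounds.* If $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz and $H,H'$ are symmetric, then $\|\psi(H)-\psi(H')\|_F\le\|H-H'\|_F$. To see this, compare entries using an eigenbasis of $H$ on the left and one of $H'$ on the right. Taking $\psi=|\cdot|$ and $H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ gives the inequality of [19],
$$\|A-A'\|_F\le\sqrt2\,\|X-X'\|_F.$$
Taking $\psi=(\cdot-\tau)_+$ and using Weyl's inequality gives
$$\|B-B'\|\le\|A-A'\|_F+|\tau-\tau'|\le2\|A-A'\|_F.$$
The same holds for every rank parameter $r'$. Hence each $\rho^{r'}_{it}$ is a 4-Lipschitz function of $X$.

*Conditions (R1) and (R3).* Let $I(i)=I(j)$ and $t\notin\{i,j\}$. Exchanging rows $i$ and $j$ preserves the law of $X$, so $\mathbb E\rho^{r'}_{it}=\mathbb E\rho^{r'}_{jt}$. By (10), all differences $|\rho^{r'}_{it}-\rho^{r'}_{jt}|$ of this kind are $O(\sigma\sqrt L)$.

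Next let $S=\sum_jx_j$. Both $S$ and $S-x_i$ have norm at most $\lambda_1\sqrt m$, and $S-x_i$ is independent of $x_i$. For $i\in G_l$, concentration of the single row $x_i$, conditionally on the others, gives
$$|\langle x_i-\mu_l,S-x_i\rangle|=O(\sigma\sqrt L)\,\lambda_1\sqrt m,\qquad|\langle\mu_l,x_i-\mu_l\rangle|=O(\sigma\sqrt L).$$
As $\|x_i\|=1$ on our event, it follows that
$$h_i=\frac{1+\langle x_i,S-x_i\rangle}{\lambda_1\sqrt m}=\frac{1-\|\mu_l\|^2+\langle\mu_l,S\rangle}{\lambda_1\sqrt m}+O(\sigma\sqrt L).$$
The main term depends on $i$ only through $l$, which completes (R1). By (11), $\sum_lw_l\langle\mu_l,S\rangle\le(\varepsilon+\sqrt2\sigma)\lambda_1\sqrt m$. Choosing $l$ to minimize $\langle\mu_l,S\rangle$ proves (R3).

*Condition (R2).* Let $\bar A=\mathbb EA$. Apply (10) to $z^\top Az$ for $z$ in a $1/4$-net of the unit sphere of size at most $9^m$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net, so
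$$\|A-\bar A\|=O(\sigma\sqrt{mL}).\tag{12}$$
For distinct $i,j\in G_l$, the matrix $\bar A$ commutes with the transposition of $i$ and $j$. Hence $z=(e_i-e_j)/\sqrt2$ is an eigenvector of $\bar A$. Its eigenvalue is
$$\mathbb E\,z^\top Az\le(\mathbb E\|X^\top z\|^2)^{1/2}=(\mathbb E\|x_i\|^2-\|\mu_l\|^2)^{1/2}\le1.$$
These vectors span $\ker\Pi$. This space therefore has an orthonormal basis $z_1,\dots,z_n$ of eigenvectors of $\bar A$ with eigenvalues $b_j\le1$. In particular, at most $k$ eigenvalues of $\bar A$ exceed one. By Weyl's inequality $\tau\le1+\|A-\bar A\|$, which gives the first part of (R2).

Let $f_a$ be orthonormal eigenvectors of $A$ for the eigenvalues $\lambda_a>\tau$. There are at most $r$ of them. We have
$$f_a^\top(A-\bar A)z_j=(\lambda_a-b_j)f_a^\top z_j,\qquad0<\lambda_a-\tau\le\lambda_a-b_j.$$
Therefore
$$\|(\mathrm{Id}-\Pi)B\|_F^2=\sum_{a,j}(\lambda_a-\tau)^2(f_a^\top z_j)^2\le\sum_{a,j}\big(f_a^\top(A-\bar A)z_j\big)^2\le\min(r,n)\|A-\bar A\|^2.$$
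Since $\min(r,n)\,m\le rn+nk\le3kn$, (12) gives the second part.

*Condition (R4).* By independence,
$$\mathbb E\|ZY\|_F^2=\sum_{l:\,m_l\ge2}\big(1+(m_l-1)\|u_l\|^2\big)\ge q+n\zeta^2.$$
By (11), $\mathbb E\|Z(X-Y)\|_F^2\le2\sigma^2|J|\le4\sigma^2n$. Hence $(\mathbb E\|ZX\|_F^2)^{1/2}\ge\sqrt{q+n\zeta^2}-2\sigma\sqrt n$. The function $\|ZX\|_F$ is 1-Lipschitz in $X$. By the two parts of (10), it lies within $O(\sigma\sqrt L)$ of its root mean square, which proves (R4).

Taking $C$ sufficiently large compared with the implied constants completes the proof. ∎

*Proof of Theorem 1.* Under Assumption 1 we have $\zeta>1/\sqrt2$, so $\eta\ge4\gamma$ once $C\ge6$. Regularity is preserved when $\eta$ increases, so $X$ is $\eta$-regular by Lemma 2. Under Assumption 2, it is $\eta$-regular with probability at least $1-\delta$ by Lemma 3. The first inequality in (4) is (R1), and the second is Lemma 1. ∎

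### B. Proving the Lower Bound

*Proof of Theorem 2.* Write $L=\log(m/\delta)$, so that $k^2\le e^L$.

*Step 1: The instances.* Fix sizes $m_l\in\{\lfloor m/k\rfloor,\lceil m/k\rceil\}$ summing to $m$. Each is at least $\max(2,m/(2k))$. Let $o_1,\dots,o_k\in\mathbb R^2$ be the consecutive $k$-th roots of unity, and put
$$\bar o=\frac1m\sum_lm_lo_l,\qquad z_l=o_l-\bar o.$$
Since $\sum_lo_l=0$, we have $\|\bar o\|\le k/m\le1/2$. Thus
$$\sum_lm_lz_l=0,\qquad\tfrac12\le\|z_l\|\le\tfrac32,\qquad\|z_l-z_{l+1}\|\le2\pi/k.$$
For $W\in\mathbb R^{d\times2}$, set $v_l=Wz_l$ and use noise $\mathcal N(0,\sigma^2\mathrm{Id}_d)$ with $\sigma^2=\gamma^2/(16d)$. Call $W$ *admissible* if $s_2(W)\ge1/2$. In that case the $v_l$ are distinct and have norm at least $1/4$. Assumption 2 then holds, and $\varepsilon=0$ for the weights $a_l=m_l/m$.

These instances come from an actual learning problem. Take the loss $\frac12\|\theta-x\|^2$, the point $\theta^*=0$, and $n_0$ samples per client from $\varphi_l=\mathcal N(-v_l,n_0\sigma^2\mathrm{Id})$.

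Choose $I$ uniformly among the assignments with sizes $m_l$. Choose $W$ independently, according to two cases.

- **Case A: $d_*<2mk^2$.** Let $W$ be a fixed isometry. Here $\Gamma^2\ge d_*/(2k^2)$.
- **Case B: $d_*\ge2mk^2$.** Let $W$ have independent $\mathcal N(0,1/d)$ entries. Here $\Gamma^4\ge md_*/(2k^2)$ and $d\ge32L$.

In Case B we use $\mathbb P(\sqrt d\,s_2(W)\le\sqrt d-\sqrt2-t)\le e^{-t^2/2}$ [20, Theorem II.13]. With $t=\sqrt d/4$, it shows that $W$ is inadmissible with probability at most $e^{-d/32}\le\delta$.

*Step 2: Neighboring assignments are hard to distinguish.* Let $p_I$ be the density of the gradient matrix given $I$, with $W$ integrated out. For $1\le l<k$, an *$l$-swap* of $I$ exchanges one client of cluster $l$ with one client of cluster $l+1$. We claim that, for large enough $C'$, every swap $I'$ satisfies
$$\mathbb E_I(p_I/p_{I'})^2\le e^{L/4}.\tag{13}$$

In Case A, the two laws are Gaussian with covariance $\sigma^2\mathrm{Id}$, and their means are at squared distance $D\le8\pi^2/k^2$. The left side of (13) equals $e^{3D/\sigma^2}$. Since $1/(k^2\sigma^2)\le32L/C'^2$, the claim follows.

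In Case B, the $d$ columns of the gradient matrix are independent centered Gaussian vectors with covariance
$$K_I=\sigma^2\mathrm{Id}+d^{-1}\big(\langle z_{I(i)},z_{I(j)}\rangle\big)_{ij}.$$
A swap changes at most $4m$ entries of $K_I$, each by at most $6\pi/(kd)$. If $1+t_a$ are the eigenvalues of $K_{I'}^{-1/2}K_IK_{I'}^{-1/2}$, then
$$\sum_at_a^2\le\frac{\|K_I-K_{I'}\|_F^2}{\sigma^4}=O\Big(\frac m{k^2\gamma^4}\Big)=O\Big(\frac1{C'^4d_*}\Big).$$
In particular $|t_a|\le1/4$ for large $C'$. Gaussian integration gives
$$\mathbb E_I(p_I/p_{I'})^2=\prod_a\big((1+t_a)^2(1-2t_a)\big)^{-d/2}\le\exp\Big(4d\sum_at_a^2\Big)=e^{O(L/C'^4)},$$
where we used $(1+t)^2(1-2t)=1-3t^2-2t^3\ge e^{-8t^2}$ for $|t|\le1/4$. This proves (13).

*Step 3: Counting errors.* Fix the observed gradients and the random seed of the rule, and hence its output. If the output is correct for $I$, let $l(I)$ be the least $l$ for which clusters $l$ and $l+1$ lie on different sides.

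For any $l(I)$-swap $I'$, the output splits exactly these two clusters, so it is incorrect for $I'$. Moreover, $I'$ and the output determine $l(I)$. In each of the two split clusters, the exchanged client is alone on its side, which leaves at most two candidates for it. Each $I'$ therefore arises from at most four assignments $I$, and
$$4\sum_{I':\,\text{incorrect}}p_{I'}\ \ge\sum_{I:\,\text{correct}}p_I\sum_{I'\text{ an }l(I)\text{-swap}}\frac{p_{I'}}{p_I}.\tag{14}$$

Let $M_l$ be the average of $(p_I/p_{I'})^2$ over the $m_lm_{l+1}\ge m/k$ different $l$-swaps of $I$. By Jensen's inequality, the inner sum in (14) is at least $(m/k)(\max_lM_l)^{-1/2}$. By (13) and Markov's inequality, $\max_lM_l\le4ke^{L/4}$ with probability at least $3/4$.

Let $P_e$ be the error probability averaged over $I$ and $W$. Suppose first that $P_e\le1/4$. Then, with probability at least $1/2$, the output is correct and the bound on $\max_lM_l$ holds. Integrating (14) and dividing by the number of assignments gives
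$$P_e\ge\frac{m\,e^{-L/8}}{16k^{3/2}}\ge\frac{\delta\,e^{L/8}}{16}>2\delta.$$
Here we used $m=\delta e^L$, $k^{3/2}\le e^{3L/4}$ and a sufficiently small $\delta_0$. If instead $P_e>1/4$, then $P_e>2\delta$ holds as well.

Inadmissible matrices $W$ contribute at most $\delta$ to $P_e$. Hence the rule fails with probability greater than $\delta$ for some assignment $I$ and some admissible $W$. ∎
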